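# The Limits of Local Steps: A Tight Trade-off Between Communication and Extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ agents with heterogeneous data that each take $T$ stochastic gradient steps and communicate $R$ times. Local SGD is known to achieve linear speedup with $O(\sqrt{nT})$ rounds for strongly convex functions and $O((nT)^{3/4})$ rounds for convex and nonconvex functions. We show that these orders are barriers for every method that alternates local SGD steps with averaging of models. The lower bounds allow arbitrary communication times, time-varying directed networks, participation patterns, and nonnegative agent-dependent step sizes. They hold even if all of these are chosen with knowledge of the objective and of all future samples.

More generally, we allow arbitrary linear communication rules, including server step sizes and server momentum, and measure their amplification by a number $\Gamma\ge1$, the *gain*. Until the communication cost of minibatch SGD is nearly reached, linear speedup takes $\Theta(\sqrt{nT}/\Gamma)$ rounds in the strongly convex case and $\Theta(\min\{T,(nT)^{3/4}/\Gamma\})$ rounds in the other two. For every sequence of local steps $\{H_r\}$ and every sufficiently small accuracy, we give a condition that is necessary and sufficient up to absolute constants. Finally, we show that even with control variates, linear speedup in $O(\sqrt{nT})$ rounds requires gain $\Omega(\sqrt n)$ for convex and nonconvex functions.

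## 1 Introduction

Stochastic gradient descent (SGD) is often run by many agents at once, because the data are too large or too private to be moved. If $n$ agents compute $T$ stochastic gradients each, one hopes for the error that a single machine would have after $nT$ steps. This property is called *linear speedup*. It is easy to obtain by communicating after every step, so the real question is how rarely the agents can afford to communicate.

In Local SGD [2, 3], the agents take $H_r$ steps on their own during round $r$ and then average their models. When their objectives differ, the models drift apart, and this limits the length of a round. Many remedies keep the same two operations and only rearrange them. One can vary $H_r$, trigger communication adaptively, tune the step sizes of each agent, reweight or sample the agents, or replace the server by a network. Other remedies extrapolate beyond the average, through a server step size or momentum.

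Qin, Etesami and Uribe [1] asked which sequences $\{H_r\}$ give linear speedup and which sequence is best. They proved sufficient conditions, and suggested on the basis of nonconvex experiments that $(nT)^{3/4}$ rounds is close to necessary. They left directed networks, partial participation and control variates as open directions. Comparing upper bounds cannot settle these questions. Neither can a lower bound for all first-order algorithms, since minibatch SGD needs only $O(\sqrt{nT})$ rounds. This paper proves lower bounds for the whole family of local-update methods and identifies the quantity that separates them from minibatch SGD.

### 1.1 Related Work

For equal communication intervals, the orders $\sqrt{nT}$ (up to logarithms) and $(nT)^{3/4}$ appear as upper bounds in [3, 4, 5, 6]. Adaptive and growing intervals were studied in [8, 9, 10]. The bounds of [1] cover general sequences through $\sum_r H_r^3$ and a weighted version of this sum.

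Lower bounds for Local SGD on convex functions were proved in [11, 12, 13, 14], for equal intervals and a constant step size. Among these, [13] includes a term that is valid for any constant server step size, and [14] uses local functions that differ only by linear terms, as ours do. A strongly convex lower bound for decentralized SGD is given in [5]. The closest result that permits a schedule is in [7]. It treats noiseless strongly convex problems, with a bounded step size that is common to all agents and fixed within each round. The authors of [12] remarked that they knew of no nonconvex lower bound for Local SGD. Lower bounds for arbitrary algorithms [11, 15, 16, 17] are matched by minibatch or single-machine methods, so they do not capture the cost of drift.

Server step sizes are known to improve the upper bounds [7, 18, 19], and a scaling of order $\sqrt n$ is used in [7, 18]. Under additional smoothness, extrapolation can cancel the leading bias [20]. To our knowledge, no earlier lower bound determines how much extrapolation is needed to save a given amount of communication.

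Our proofs borrow three ideas. The upper bounds follow the one-round analysis of [7]. Noise in fresh orthogonal directions was used by Drori and Shamir [22] for sequential SGD. The nonconvex instance builds on the chain construction of Carmon, Duchi, Hinder and Sidford [23]. The main new ingredient is an objective whose useful gradient is visible only in a thin region. An agent leaves this region quickly and cannot return to it before the next communication.

### 1.2 Contributions and Organization

- For every sequence $\{H_r\}$ and gain $\Gamma$, we define a number $T_\epsilon\le T$ of *useful iterations*. In all three function classes, accuracy $\epsilon$ is achievable if and only if $nT_\epsilon$ exceeds the sequential sample complexity, up to absolute constants.
- The necessary conditions hold on one instance for all local-update methods simultaneously, including those tuned in hindsight. The instances have additive noise and identical local Hessians.
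- Model averaging has gain one. Hence no schedule, network, participation rule or step-size rule improves the orders $\sqrt{nT}$ and $\min\{T,(nT)^{3/4}\}$. In general, gain $\Gamma$ saves a factor of order $\Gamma$ in rounds, and no more.
- Equal intervals are optimal up to constants in all three classes.
- We extend the lower bounds to control variates and show that the server step size $\sqrt n$ used for SCAFFOLD is of the smallest possible order.

Section 2 defines the problem and the methods, Section 3 states the results, and Section 4 concludes. All proofs are in the appendix.

## 2 Problem Formulation

There are $n\ge2$ agents, and the goal is to minimize
$$f(\mathbf x)=\frac1n\sum_{i=1}^n f_i(\mathbf x),\qquad f_i(\mathbf x)=\mathbb E_{\xi\sim\mathcal D_i}F_i(\mathbf x,\xi),\qquad \mathbf x\in\mathbb R^d .$$
The dimension is unrestricted and all samples are independent. Each $F_i(\cdot,\xi)$ is $L$-smooth. Its gradient is an unbiased estimate of $\nabla f_i$ with variance at most $\sigma^2$ at every point, where $\sigma>0$. We write $f^*=\inf f$ and work under one of two assumptions.

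**Assumption 1** (convex functions). Each $F_i(\cdot,\xi)$ is $\mu$-strongly convex for some $\mu\ge0$. Moreover, $f$ has a minimizer $\mathbf x^*$ with $\|\mathbf x^*\|\le D$ and $\frac1n\sum_i\|\nabla f_i(\mathbf x^*)\|^2\le\zeta^2$. The error is $e(\mathbf x)=f(\mathbf x)-f^*$, and we put $B=1$.

**Assumption 2** (nonconvex functions). We have $f(0)-f^*\le\Delta$. For some $B\ge1$ and all $\mathbf x$,
$$\frac1n\sum_i\|\nabla f_i(\mathbf x)\|^2\le\zeta^2+B^2\|\nabla f(\mathbf x)\|^2 .$$
The error is $e(\mathbf x)=\|\nabla f(\mathbf x)\|^2/L$.

The letters $c$ and $C$ denote small and large positive absolute constants, whose values may change between occurrences.

### 2.1 Local-Update Methods

A method stores $m\ge n$ models. Agent $i$ works on $\mathbf x_i$. The remaining *memory models* can hold a server model, momentum, stale copies or running averages.

> **Algorithm 1** (local-update method)
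>
> Input: times $0=\tau_0<\dots<\tau_R=T$, step sizes $\eta_{i,t}\ge0$, and matrices $W^{(r)}\in\mathbb R^{m\times m}$. All models start at $0$.
>
> For $t=0,\dots,T-1$:
> 1. Each agent $i$ draws $\xi_i^{(t)}\sim\mathcal D_i$ and sets $\mathbf x_i\leftarrow\mathbf x_i-\eta_{i,t}\nabla F_i(\mathbf x_i,\xi_i^{(t)})$.
> 2. If $t+1=\tau_r$, set $\mathbf x_k\leftarrow\sum_l W^{(r)}_{kl}\mathbf x_l$ for all $k$ simultaneously.

Round $r$ consists of the $H_r=\tau_r-\tau_{r-1}$ iterations in $[\tau_{r-1},\tau_r)$. We write $\mathbf x_k^{(t)}$ for model $k$ after $t$ iterations, and any of these models may be returned. The step sizes have no upper bound, and the matrices may have negative entries. All inputs may depend on the objective and on all samples. A *run* is a realization of the inputs and the samples.

**Definition 1** (gain). Given a run and $\lambda\in[0,L]$, take the models to be scalars and replace each gradient step by $x_i\leftarrow\max\{1-\eta_{i,t}\lambda,0\}\,x_i$, keeping all other operations. Perturb each of the $n$ agents' models by at most $1$ at a single moment between operations. The run has *gain at most* $\Gamma\ge1$ if, for every $\lambda$ and every such perturbation, no later model changes by more than $\Gamma$.

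Thus the gain is a stability constant of the method on quadratic test functions.

**Example 1** (model averaging). If every $W^{(r)}$ is row-stochastic, the gain is $1$ for all step sizes. This covers Local SGD, weighted, hierarchical and sequential averaging, and decentralized SGD on any time-varying directed graph. Partial participation corresponds to $\eta_{i,t}=0$ for idle agents. Clipping, normalization and line search only change $\eta_{i,t}$. Stochastic Gradient Push [21] is also covered, because its de-biased iterates take rescaled gradient steps and are mixed by row-stochastic matrices.

**Example 2** (extrapolation). In *Local SGD with server step $\beta\ge1$*, all agents start round $r$ at the server model $\bar{\mathbf x}_{r-1}$ and use common step sizes, with sum $\gamma_r$. The server then sets
$$\bar{\mathbf x}_r=\bar{\mathbf x}_{r-1}+\beta\Big(\frac1n\sum_i\mathbf x_i-\bar{\mathbf x}_{r-1}\Big).$$
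Suppose $\beta\gamma_rL\le1$ for all $r$. A perturbation moves the server by at most $\beta$, and later rounds multiply this change by numbers in $[0,1]$. So the gain is at most $\beta$. Minibatch SGD is the limit $\beta\to\infty$ with $\beta\gamma_r$ fixed.

Now add server momentum $\alpha(\bar{\mathbf x}_{r-1}-\bar{\mathbf x}_{r-2})$ with $0\le\alpha<1$, and keep all parameters constant. The two characteristic roots lie in the closed unit disc and have product $\alpha$. Hence the gain is at most $\beta/(1-\sqrt\alpha)$.

**Definition 2** (useful iterations). For an accuracy $\epsilon>0$ and a gain bound $\Gamma$, let
$$\zeta_r=\max\Big\{\zeta,\frac{\sigma}{\sqrt{H_r}}\Big\},\qquad h_r=\min\Big\{H_r,\ \max\Big\{1,\frac{\Gamma\sigma^2}{n\zeta_r\sqrt{L\epsilon}}\Big\}\Big\},\qquad T_\epsilon=\sum_{r=1}^Rh_r. \tag{1}$$

To interpret (1), note that SGD with batch size $n$ reaches accuracy $\epsilon$ with steps of order $n\epsilon/\sigma^2$. With gain $\Gamma$, the local steps can be $\Gamma$ times shorter. After about $h_r$ such steps, an agent has drifted a distance $\sqrt{\epsilon/L}$, and smoothness no longer guarantees that its gradients help.

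Our results concern accuracies below
$$\epsilon_0=\frac1L\min\Big\{\frac{\sigma^2}{n},\ \min_r\frac{\zeta_r^2}{B^2\Gamma^2}\Big\}.$$
In this range, the progress of a round is limited by noise and drift rather than by the stability of gradient descent.

## 3 Convergence Results for Local-Update Methods

We use two words in a precise sense.

- A condition is **sufficient** for accuracy $\epsilon$ if, whenever it holds, Local SGD with server step $\Gamma$ returns $\hat{\mathbf x}$ with $\mathbb E\,e(\hat{\mathbf x})\le\epsilon$ on every instance of the class. Its step sizes are fixed in advance and its gain is at most $\Gamma$.
- A condition is **necessary** for accuracy $\epsilon$ if there are an instance of the class and an event of probability at least $0.99$ with the following property. On that event, *every* run that has gain at most $\Gamma$, satisfies the stated bound on $\epsilon$, and produces a model with $e(\mathbf x_k^{(t)})\le\epsilon$ obeys the condition. The instance and the event do not depend on $\Gamma$ or on the inputs of Algorithm 1 other than $T$.

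In the corollaries, the parameters of the class, including $\zeta>0$, are fixed, and $T\to\infty$ with $n=o(T)$. Linear speedup means worst-case expected error $O(1/(nT))$ for strongly convex functions and $O(1/\sqrt{nT})$ otherwise.

### 3.1 Convergence Result for Strongly Convex Functions

**Theorem 1.** *Let Assumption 1 hold with $0<\mu\le L/4$, and let $\epsilon\le c\min\{\mu D^2,\ \epsilon_0/\log^2(3+\mu D^2/\epsilon_0)\}$. For accuracy $\epsilon$,*
$$nT_\epsilon\ge c\,\frac{\sigma^2}{\mu\epsilon}\ \text{ is necessary,}\qquad nT_\epsilon\ge C\,\frac{\sigma^2}{\mu\epsilon}\ \text{ is sufficient.}$$

**Corollary 1.** *Let $\Gamma=o(\sqrt{nT}/\log T)$ and $H^*=\Gamma\sqrt{T/n}$. Linear speedup is achievable with local steps $\{H_r\}$ and gain at most $\Gamma$ if and only if*
$$\sum_{r=1}^R\min\{H_r,H^*\}=\Omega(T). \tag{2}$$
*The least number of rounds is $\Theta(\sqrt{nT}/\Gamma)$.*

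**Remark 1.** Write $h_r=h(H_r)$. The function $h$ is nondecreasing and $h(H)/H$ is nonincreasing. Hence $h(H)\le(1+HR/T)\,h(T/R)$, which gives $T_\epsilon\le2R\,h(T/R)$. Equal intervals therefore maximize $T_\epsilon$ up to a factor of two. The increasing strategy of [1] has the optimal order. Under our variance assumption, so does the fixed strategy with suitable step sizes, without a logarithmic loss.

### 3.2 Convergence Result for Convex Functions

**Theorem 2.** *Let Assumption 1 hold with $\mu=0$, and let $\epsilon\le c\min\{LD^2,\epsilon_0\}$. For accuracy $\epsilon$,*
$$nT_\epsilon\ge c\,\frac{\sigma^2D^2}{\epsilon^2}\ \text{ is necessary,}\qquad nT_\epsilon\ge C\,\frac{\sigma^2D^2}{\epsilon^2}\ \text{ is sufficient.}$$

**Corollary 2.** *Let $\Gamma=o((nT)^{1/4})$. Linear speedup is achievable if and only if (2) holds with $H^*=\max\{1,\Gamma T^{1/4}n^{-3/4}\}$. The least number of rounds is $\Theta(\min\{T,(nT)^{3/4}/\Gamma\})$.*

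**Remark 2.** The condition $\sum_rH_r^3=O((T/n)^{3/2})$ of [1] is not necessary once the step sizes may vary. For example, (2) allows half of all iterations to lie in one round. What matters is that a constant fraction of the iterations come within $H^*$ steps after a communication.

### 3.3 Convergence Result for Non-Convex Functions

**Theorem 3.** *Let Assumption 2 hold, and let $\epsilon\le c\min\{\Delta,\epsilon_0\}$. For accuracy $\epsilon$,*
$$nT_\epsilon\ge c\,\frac{\sigma^2\Delta}{L\epsilon^2}\ \text{ is necessary,}\qquad nT_\epsilon\ge C\,\frac{\sigma^2\Delta}{L\epsilon^2}\ \text{ is sufficient.}$$

**Corollary 3.** *Corollary 2 also holds for nonconvex functions. In particular, if $T\ge n^3$, every model-averaging method needs $\Omega((nT)^{3/4})$ rounds for linear speedup.*

**Remark 3.** Corollary 3 proves the tightness suggested by the experiments of [1]. For equal intervals, solving the condition of Theorem 3 gives the optimal order of $\|\nabla f\|^2$, within the range of the theorem:
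$$\min\left\{\sqrt{\frac{L\Delta\sigma^2}{nR}},\ \ \sqrt{\frac{L\Delta\sigma^2}{nT}}+\Big(\frac{L\Delta\,(\zeta+\sigma\sqrt{R/T})}{\Gamma R}\Big)^{2/3}\right\}.$$
The first branch is attained by taking one step per round. By Remark 1, other schedules gain at most a constant factor.

### 3.4 Convergence Result for Control Variates

Control variates can cancel the drift caused by heterogeneity, but not the drift caused by fresh noise. A *corrected method* is Algorithm 1 with $\eta_{i,t}\le1/L$, in which every local step may also add an arbitrary linear combination of the memory models to $\mathbf x_i$. Definition 1 applies unchanged.

**Theorem 4.** *The necessary conditions of Theorems 1–3 hold for corrected methods, with $\zeta_r=\sigma/\sqrt{H_r}$ in the definitions of $T_\epsilon$ and $\epsilon_0$.*

**Corollary 4.** *For convex or nonconvex functions, a corrected method with gain $\Gamma=o(\sqrt n)$ needs $\Omega(\min\{T,n^{3/2}T^{1/2}/\Gamma^2\})$ rounds for linear speedup. Hence linear speedup in $O(\sqrt{nT})$ rounds requires $\Gamma=\Omega(\sqrt n)$.*

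**Example 3.** Consider SCAFFOLD [7] with its second control-variate update, full participation, zero initial control variates, constant $H$ and $\eta$, and server step $1\le\beta\le1/(\eta HL)$. Agent $i$ adds $\mathbf d_i/H$ at every step. At a communication, $\mathbf d_i\leftarrow\mathbf d_i+\frac1n\sum_l\mathbf x_l-\mathbf x_i$.

In the test of Definition 1, a perturbation creates corrections of modulus at most $2$ that sum to zero. Each later round multiplies them by a common number in $[0,1]$. So the gain is at most $\beta+2$. By Corollary 4, the choice $\beta=\sqrt n$ of [7] cannot be reduced in order without losing linear speedup in $O(\sqrt{nT})$ rounds.

## 4 Conclusions

For every sequence of local steps, we determined what local-update methods can achieve on strongly convex, convex and nonconvex problems. In the worst case, rearranging local steps and averaging operations improves on periodic Local SGD by at most a constant factor. Extrapolation saves rounds in proportion to its gain.

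Several extensions remain open. Our methods exclude negative step sizes, coordinatewise preconditioning, and momentum within the local steps. The hard instances have dimension polynomial in $nT$, and their third derivatives grow as $\epsilon\to0$. The trade-off may be different in fixed dimension or with a Lipschitz Hessian.

## Appendix A: Omitted Proofs

Throughout, $u=n\epsilon/\sigma^2$. For $\epsilon\le\epsilon_0$, Definition 2 gives
$$uh_r=\min\Big\{uH_r,\ \max\Big\{u,\frac{\Gamma\sqrt{\epsilon/L}}{\zeta_r}\Big\}\Big\}\le\frac1L\sqrt{\frac{\epsilon}{\epsilon_0}}. \tag{3}$$

### A.1 Proof of Theorem 1

We first state three lemmas, which serve all three function classes. They are proved in Appendix A.5.

**Lemma 1** (Descent Lemma). *Let $\epsilon\le\epsilon_0$, $1\le a\le\sqrt{\epsilon_0/\epsilon}$ and $\theta_r=auh_r/50$. Put $K=H_r$ if $h_r>1$, and $K=1$ otherwise. In round $r$ of Local SGD with server step $\Gamma$, let the first $K$ step sizes be $\theta_r/(\Gamma K)$ and the others zero. Under Assumption 1,*
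$$\mathbb E\|\bar{\mathbf x}_r-\mathbf x^*\|^2\le\Big(1-\frac{\mu\theta_r}2\Big)\mathbb E\|\bar{\mathbf x}_{r-1}-\mathbf x^*\|^2-\theta_r\,\mathbb E\,e(\bar{\mathbf x}_{r-1})+\frac{\theta_ra^2\epsilon}{10}. \tag{4}$$
*Under Assumption 2,*
$$\mathbb Ef(\bar{\mathbf x}_r)\le\mathbb Ef(\bar{\mathbf x}_{r-1})-L\theta_r\Big(\frac13\,\mathbb E\,e(\bar{\mathbf x}_{r-1})-\frac{a^2\epsilon}{20}\Big). \tag{5}$$

By (3), $\theta_rL\le1/50$, so this method has gain at most $\Gamma$ by Example 2. Storing a convex combination of server models preserves this bound.

**Form of the hard instances.** Let $d_0=50(nT)^2$. Write $\mathbf x=(\mathbf q,\mathbf w,\mathbf z)$ with $\mathbf q=(q_0,\dots,q_{d_0})$ and $\mathbf w\in\mathbb R^{d_0}$. Give $\lfloor n/2\rflo$ agents the slope $\delta_i=\zeta$, and give the others $\delta_i=-\zeta\lfloor n/2\rfloor/\lceil n/2\rceil$. Then $\sum_i\delta_i=0$ and $\zeta/2\le|\delta_i|\le\zeta$.

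A sample $\xi=(J,\varsigma)$ is uniform on $\{1,\dots,d_0\}\times\{-1,1\}$, and
$$F_i(\mathbf x,\xi)=\frac\Lambda2\|\mathbf q\|^2+\frac\lambda2\big(\|\mathbf w\|^2+\|\mathbf z\|^2\big)+\varphi(\mathbf q,\mathbf z)+\delta_iq_0+\frac\sigma2\,\varsigma\,(q_J+w_J), \tag{6}$$
where $0<\lambda\le\Lambda\le L$. The objective $f$ is the sum of the first three terms. The variance and heterogeneity conditions of Section 2 hold automatically. Each instance will also have the following property, for a radius $\ell=C_1\sqrt{\epsilon/L}$ with $C_1$ an absolute constant.

> **(P)** The function $f$ is $L$-smooth, and $\nabla_{\mathbf q}\varphi=\kappa(\mathbf x)\,\mathbf q$, where $\kappa\ge0$, and $\kappa=0$ whenever $\|\mathbf q\|\ge\ell$.

Since $\nabla_{\mathbf q}f$ vanishes at $\mathbf q=0$, smoothness lets us take $\Lambda+\kappa\le L$.

A *call* $v=(i,t)$ is the gradient evaluation of agent $i$ at iteration $t$. It is *open* if its query point has $\|\mathbf q\|<\ell$, and *closed* otherwise.

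We work on the event that the $nT$ sampled indices $J_v$ are distinct. Its probability is at least $1-(nT)^2/(2d_0)=0.99$. On this event, the coordinates $q_{J_v}$ and $w_{J_v}$ are zero in every stored model until call $v$ is made. Indeed, any other call changes such a coordinate by a multiple of itself, and communication is linear. The rest of the lower-bound argument is deterministic, which is why the inputs may be chosen in hindsight.

**Lemma 2** (Exit Lemma). *Assume (P) and $\epsilon\le c\epsilon_0$. For any agent and any round $r$, the step sizes of the agent's open calls in that round, excluding the last such call, sum to at most $6\ell/\zeta_r$.*

Next, fix times $s<t$ and a model $k$. Write the step at a call $v$ of agent $i$ as
$$\mathbf x_i\leftarrow(1-\eta_v\lambda)\mathbf x_i-\eta_v\mathbf g_v,\qquad \mathbf g_v=\nabla F_i(\mathbf x_i,\xi_v)-\lambda\mathbf x_i .$$
Unrolling this linear recursion, together with the communications, gives
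$$\mathbf x_k^{(t)}=\mathbf x^\circ-\sum_v\omega_v\mathbf g_v,\qquad\omega_v=\eta_v\pi_v. \tag{7}$$
The sum is over the calls in $[s,t)$, and $\mathbf x^\circ$ lies in the span of the models at time $s$. The scalar $\pi_v$ is the coefficient with which the model just after step $v$ enters $\mathbf x_k^{(t)}$ in this recursion. Put
$$A=\sum_{v\text{ open}}|\omega_v|,\qquad \|\omega\|^2=\sum_v\omega_v^2 .$$

**Lemma 3** (Weight Lemma). *Assume (P) and $\epsilon\le c\epsilon_0$, and let the run have gain at most $\Gamma$. Suppose that*
$$\lambda A\ge\frac1{C_2},\qquad\sigma\|\omega\|\le C_2\sqrt{\lambda\epsilon}\,A. \tag{8}$$
*Then $\lambda u\sum_rh_r\ge c_2$, where the sum is over the rounds that meet $[s,t)$ and $c_2>0$ depends only on $C_1$ and $C_2$.*

Finally, fix two smooth, nondecreasing, nonnegative, bounded functions $\psi$ and $\Phi$ with bounded first and second derivatives, such that
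$$\psi=0\text{ on }(-\infty,1],\qquad\psi=1\text{ on }[2,\infty),\qquad\Phi'\ge3\text{ on }[-1,2].$$
Let $\chi(\mathbf q)=1-\psi(2\|\mathbf q\|)$. It equals $1$ for $\|\mathbf q\|\le1/2$ and $0$ for $\|\mathbf q\|\ge1$. Its gradient and Hessian are bounded independently of the dimension.

**Proof of Theorem 1.** *Necessity.* We treat a general $\lambda\in(0,L/2]$, with $\Lambda=L/2$ and a scalar $z$.

Choose an absolute constant $c_1>0$ such that the Hessian of $c_1\chi(\mathbf q)\Phi(z)$ has norm at most $1/2$. The function $z^2/2-c_1\Phi(z)$ is then strongly convex and has negative derivative at zero. Its minimizer $b$ is therefore a positive absolute constant. Set
$$Z=\frac4b\sqrt{\frac\epsilon\lambda},\qquad\ell=Z\sqrt{\frac\lambda\Lambda}=\frac{4\sqrt2}{b}\sqrt{\frac\epsilon L},\qquad\varphi(\mathbf q,z)=-c_1\lambda Z^2\,\chi(\mathbf q/\ell)\,\Phi(z/Z).$$
Since $\Lambda\ell^2=\lambda Z^2$, the Hessian of (6) lies between $1/2$ and $3/2$ times the Hessian of its quadratic part. Each $F_i(\cdot,\xi)$ is thus $L$-smooth and $(\lambda/2)$-strongly convex. Property (P) holds because $\chi$ is radially nonincreasing and $\Phi\ge0$. The minimizer of $f$ is $\mathbf x^*=(0,0,bZ)$, whose norm is $4\sqrt{\epsilon/\lambda}$.

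Suppose $e(\mathbf x_k^{(t)})\le\epsilon$. Strong convexity gives $\|\mathbf x_k^{(t)}-\mathbf x^*\|\le2\sqrt{\epsilon/\lambda}$. This model therefore has $z\ge bZ/2$ and $\|\mathbf w\|\le2\sqrt{\epsilon/\lambda}$.

Apply (7) with $s=0$, so that $\mathbf x^\circ=0$. The $z$-component of $\mathbf g_v$ is zero at closed calls and has modulus at most $C\lambda Z$ at open calls. Hence $\lambda A\ge c$. The $\mathbf w$-components of the vectors $\mathbf g_v$ are orthogonal and have norm $\sigma/2$. Hence
$$\frac\sigma2\|\omega\|\le2\sqrt{\epsilon/\lambda}\le C\sqrt{\lambda\epsilon}\,A .$$
So (8) holds, and Lemma 3 gives
$$nT_\epsilon\ge c_2\frac{\sigma^2}{\lambda\epsilon}. \tag{9}$$
Take $\lambda=2\mu$. The instance belongs to the class when $\epsilon\le\mu D^2/8$.

*Sufficiency.* We first record a consequence of (4) with $a=1$. Suppose a block of consecutive rounds starts with expected squared distance at most $\rho$ from $\mathbf x^*$. Let $\hat{\mathbf x}$ be the average of the points $\bar{\mathbf x}_{r-1}$ in the block, with weights proportional to $\theta_r$. Telescoping and convexity give
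$$\mathbb E\,e(\hat{\mathbf x})\le\frac{50\rho}{u\sum_rh_r}+\frac\epsilon{10}. \tag{10}$$

We precede this block by a phase that reduces $\rho$ to $\epsilon/\mu$. Put $\rho_0=D^2$ and $a(\rho)=\sqrt{\min\{\epsilon_0,\mu\rho\}/\epsilon}$. While $\mu\rho_{r-1}>\epsilon$, run round $r$ with $a=a(\rho_{r-1})$ and set $\rho_r=(1-\mu\theta_r/4)\rho_{r-1}$. Since $a^2\epsilon\le\mu\rho_{r-1}$, induction with (4) shows that $\mathbb E\|\bar{\mathbf x}_r-\mathbf x^*\|^2\le\rho_r$. Moreover,
$$\int_{\rho_r}^{\rho_{r-1}}\frac{d\rho}{\rho\,a(\rho)}\ge\frac{\mu uh_r}{200},\qquad\int_{\epsilon/\mu}^{D^2}\frac{d\rho}{\rho\,a(\rho)}\le2+\sqrt{\frac\epsilon{\epsilon_0}}\log\Big(3+\frac{\mu D^2}{\epsilon_0}\Big)\le3.$$
The rounds that end with $\rho_r>\epsilon/\mu$ therefore have $u\sum_rh_r\le600/\mu$. By (3), the last round of the phase adds at most $1/\mu$.

If $uT_\epsilon\ge701/\mu$, the phase finishes and the remaining rounds have $u\sum_rh_r\ge100/\mu$. Now (10) with $\rho=\epsilon/\mu$ gives expected error at most $\epsilon$. ∎

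### A.2 Proof of Theorem 2

For necessity, use the preceding instance with $\lambda=16\epsilon/D^2$. Then $\|\mathbf x^*\|=D$, and $\lambda\le L/2$ when $\epsilon\le LD^2/32$. The claim is (9).

For sufficiency, apply (10) to all rounds with $\rho=D^2$. Its right-hand side is at most $\epsilon$ when $nT_\epsilon\ge100\sigma^2D^2/\epsilon^2$. ∎

### A.3 Proof of Theorem 3

*Sufficiency.* Use Lemma 1 with $a=1$, and return $\bar{\mathbf x}_{r-1}$ with probability proportional to $\theta_r$. Summing (5) gives
$$\mathbb E\,e(\hat{\mathbf x})\le\frac{150\Delta}{LuT_\epsilon}+\frac{3\epsilon}{20}.$$
This is at most $\epsilon$ when $nT_\epsilon\ge200\sigma^2\Delta/(L\epsilon^2)$.

*Necessity.* We build a chain of $N$ stages and apply Lemma 3 to each. In stage $j$, the method must raise a coordinate $z_j$ while keeping $\mathbf q$ small. Only then can a second coordinate $y_j$ move, which starts the next stage.

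Let $\mathbf z=(z_1,y_1,\dots,z_N,y_N)$ and put $y_0=2$. Define
$$p_j=\psi(y_{j-1})\big[\Phi(z_j)+\psi(z_j)\Phi(y_j)\big],\qquad Q=\sum_{j=1}^N\big(1-\psi(y_j)\big)p_j .$$
Then $0\le p_j\le\bar p:=2\sup\Phi$. Fix a smooth function $S$ with $0\le S'\le1$ that is the identity on $(-\infty,2\bar p]$ and is constant for large arguments. Let
$$\hat\varphi(\mathbf q,\mathbf z)=-\sum_{j=1}^N\big[\psi(2y_j)\Phi(y_{j-1})+\psi(y_j)p_j\big]-\chi(\mathbf q)S(Q),\qquad\hat f(\mathbf x)=\frac12\|\mathbf x\|^2+\hat\varphi(\mathbf q,\mathbf z).$$
Let $\mathcal X_j$ be the subspace on which $y_j=0$ and $z_l=y_l=0$ for all $l>j$. The next lemma is proved in Appendix A.5.

**Lemma 4** (Chain Lemma). *There is an absolute constant $C_0\ge1$ such that:*

1. *$\hat f$ is $C_0$-smooth, $\hat f(0)-\inf\hat f\le C_0N$, and $|\partial_{z_j}\hat\varphi|\le C_0$ for all $j$.*
2. *Let $\mathbf x\in\mathcal X_j$. If $\|\mathbf q\|\ge1$, then $\partial_{z_j}\hat\varphi=0$. If $\|\mathbf q\|\ge1$ or $z_j\le1$, then $\nabla\hat f(\mathbf x)\in\mathcal X_j$.*
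3. *If $y_N=0$, then $\|\nabla\hat f(\mathbf x)\|>1/2$.*

In (6), take
$$\lambda=\Lambda=\frac L{C_0},\qquad\ell=2C_0\sqrt{\frac\epsilon L},\qquad\varphi(\mathbf q,\mathbf z)=\lambda\ell^2\hat\varphi(\mathbf q/\ell,\mathbf z/\ell),\qquad N=\Big\lfloor\frac\Delta{4C_0^2\epsilon}\Big\rfloor .$$
Since $\epsilon\le c\Delta$, we have $N\ge\Delta/(8C_0^2\epsilon)$. The objective is $f(\mathbf x)=\lambda\ell^2\hat f(\mathbf x/\ell)$. Property (P) holds because $S(Q)\ge0$, and Assumption 2 holds by part 1. By part 3, a model with $y_N=0$ has error greater than $\lambda^2\ell^2/(4L)=\epsilon$.

Let $t_j$ be the first iteration with an open call whose query has $z_j>\ell$, with $t_j=\infty$ if there is none. By part 2 and linearity of communication, all models $\mathbf x_k^{(t)}$ with $t\le t_j$ lie in $\mathcal X_j$.

Suppose accuracy $\epsilon$ is reached. Then some model lies outside $\mathcal X_N$, so $t_N<T$. The query that defines $t_j$ lies outside $\mathcal X_{j-1}$, so
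$$0=:t_0<t_1<\dots<t_N<T .$$

Apply (7) on $[t_{j-1},t_j)$ to the query that defines $t_j$. All models at time $t_{j-1}$ have $z_j=0$. By parts 1 and 2, the $z_j$-component of (7) gives
$$\ell<C_0\lambda\ell A=L\ell A .$$
Next, project (7) onto the coordinates $q_{J_v}$ of the calls in this interval. The vector $\mathbf x^\circ$ vanishes on them, and the noise terms contribute a vector of norm $\sigma\|\omega\|/2$. Since $\Lambda=\lambda$, the only other contribution comes from $\nabla_{\mathbf q}\varphi$. This gradient is zero at closed calls and has norm at most $L\ell$ at open ones. The query itself has $\|\mathbf q\|<\ell$, so
$$\frac\sigma2\|\omega\|\le\ell+L\ell A\le2L\ell A\le C\sqrt{\lambda\epsilon}\,A .$$

Thus (8) holds, and the rounds that meet $[t_{j-1},t_j)$ have $\lambda u\sum_rh_r\ge c_2$. By (3), we may decrease the constant in $\epsilon\le c\epsilon_0$ so that $\lambda uh_r\le c_2/4$ for all $r$. At most two of these rounds extend outside the interval. The rounds contained in it therefore contribute at least $c_2/2$.

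The $N$ intervals are disjoint, so $\lambda uT_\epsilon\ge c_2N/2$. This gives $nT_\epsilon\ge c\sigma^2\Delta/(L\epsilon^2)$. ∎

### A.4 Proof of Theorem 4 and the Corollaries

**Proof of Theorem 4.** Use the same instances with $\zeta=0$. The corrections are linear, so (7), the vanishing of unsampled coordinates, and the invariance of the subspaces $\mathcal X_j$ remain valid. It remains to check the proofs of Lemmas 2 and 3 below.

In Lemma 2, the corrections add a linear combination of memory models to (11). These models were formed before the current round, so they vanish on every coordinate sampled in it. Hence $\|\alpha\|\le2\ell/\sigma$ still holds, and it implies (12) with $\zeta_r=\sigma/\sqrt{H_r}$. The assumption $\eta_{i,t}\le1/L$ directly puts all factors $1-\eta_j\Lambda_j$ in $[0,1]$. The last paragraph of that proof then applies.

In Lemma 3, there are no long calls, so (14) follows directly from Definition 1. Within a round, an agent's model influences no other model, so (13) also holds. The rest is unchanged. ∎

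**Proof of Corollaries 1–3.** Let $\epsilon_*$ be $1/(nT)$ in the strongly convex case and $1/\sqrt{nT}$ otherwise. Take $\epsilon=K\epsilon_*$ for a constant $K\ge1$. The hypotheses of the theorems hold for large $T$.

Since $\zeta\le\zeta_r\le\max\{\zeta,\sigma\}$, the sum $\Sigma$ in (2) satisfies
$$c'\,\Sigma/\sqrt K\le T_\epsilon\le C'\,\Sigma,$$
with constants that depend only on the class. The threshold for $T_\epsilon$ has order $T/K$ in Theorem 1 and $T/K^2$ in Theorems 2 and 3.

If $\Sigma=\Omega(T)$, the sufficient condition holds for a large enough constant $K$. Conversely, linear speedup and Markov's inequality give error at most $K\epsilon_*$ with probability at least $1/2$, for some constant $K$. The necessary condition then forces $\Sigma=\Omega(T)$.

Finally, $\Sigma\le RH^*$, and intervals of length about $H^*$ satisfy (2). The least number of rounds is therefore $\Theta(T/H^*)$. ∎

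**Proof of Corollary 4.** Take $\epsilon=K/\sqrt{nT}$ as above. Insert communications with $W=I$ until every round has length at most $c'\sqrt{nT}/\Gamma^2$. For small enough $c'$, this ensures $\epsilon\le c\epsilon_0$. It leaves the models and the gain unchanged, and it adds $O(\Gamma^2\sqrt{T/n})=o(\sqrt{nT})$ rounds.

Let $R'$ be the new number of rounds. Theorem 4 and the Cauchy–Schwarz inequality give
$$\Omega(T)=T_\epsilon\le R'+\frac{\Gamma\sigma\sqrt{R'T}}{n\sqrt{L\epsilon}} .$$
Hence $R'=\Omega(\min\{T,n^{3/2}T^{1/2}/\Gamma^2\})$. This bound is of larger order than $\sqrt{nT}$, so it also holds for $R$. ∎

### A.5 Proof of Lemmas

**Proof of Lemma 1.** Condition on $\mathbf y=\bar{\mathbf x}_{r-1}$, and write $e=e(\mathbf y)$, $\theta=\theta_r$ and $\gamma=\theta/\Gamma$. Let $\mathbf x_{i,j}$, for $0\le j<K$, be the queries that are used. Let $\hat{\mathbf g}$ be the average of their $nK$ stochastic gradients, so that $\bar{\mathbf x}_r=\mathbf y-\theta\hat{\mathbf g}$. Put
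$$V=\frac1{nK}\sum_{i,j}\mathbb E\|\mathbf x_{i,j}-\mathbf y\|^2 .$$
We have $\theta L\le1/50$. Since $h_r\le K$, we also have $\theta\sigma^2/(nK)\le a\epsilon/50$.

Under either assumption,
$$\frac1n\sum_i\|\nabla f_i(\mathbf y)\|^2\le2\zeta^2+4B^2Le .$$
In the convex case this follows from the standard inequality $\frac1n\sum_i\|\nabla f_i(\mathbf y)-\nabla f_i(\mathbf x^*)\|^2\le2Le$.

Split each stochastic gradient into $\nabla f_i(\mathbf y)$, the difference $\nabla f_i(\mathbf x_{i,j})-\nabla f_i(\mathbf y)$, and noise. The noise terms are martingale differences, so
$$V\le3\gamma^2\Big(2\zeta^2+4B^2Le+L^2V+\frac{\sigma^2}K\Big),\qquad\mathbb E\|\hat{\mathbf g}\|^2\le3\Big(\|\nabla f(\mathbf y)\|^2+L^2V+\frac{\sigma^2}{nK}\Big).$$
If $K=1$, then $V=0$. Otherwise $K=H_r$, and (3) gives $\gamma\le a\sqrt{\epsilon/L}/(50\zeta_r)\le1/(50BL)$. It follows that $V\le18\gamma^2\zeta_r^2+24\gamma^2B^2Le$. In both cases,
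$$LV\le\frac{a^2\epsilon+e}{100}.$$

Under Assumption 1, smoothness and strong convexity give
$$\langle\nabla f_i(\mathbf x),\mathbf y-\mathbf x^*\rangle\ge f_i(\mathbf y)-f_i(\mathbf x^*)+\frac\mu4\|\mathbf y-\mathbf x^*\|^2-L\|\mathbf x-\mathbf y\|^2 .$$
Expand $\|\bar{\mathbf x}_r-\mathbf x^*\|^2$ and use $\|\nabla f(\mathbf y)\|^2\le2Le$ to obtain
$$\mathbb E\|\bar{\mathbf x}_r-\mathbf x^*\|^2\le\Big(1-\frac{\mu\theta}2\Big)\|\mathbf y-\mathbf x^*\|^2+\theta\Big[(6\theta L-2)e+(2+3\theta L)LV+\frac{3\theta\sigma^2}{nK}\Big].$$
The bracket is at most $-e+a^2\epsilon/10$, which proves (4).

Under Assumption 2, we have $\|\mathbb E\hat{\mathbf g}-\nabla f(\mathbf y)\|^2\le L^2V$. Smoothness then gives
$$\mathbb Ef(\bar{\mathbf x}_r)\le f(\mathbf y)+\frac{L\theta}2\Big[(3\theta L-1)e+(1+3\theta L)LV+\frac{3\theta\sigma^2}{nK}\Big].$$
The bracket is at most $-2e/3+a^2\epsilon/10$, which proves (5). ∎

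**Proof of Lemma 2.** Since $\epsilon\le c\epsilon_0$, we may assume $L\ell\le\min\{\sigma,\zeta_r\}/16$. Within the round, the $\mathbf q$-component of agent $i$ obeys
$$\mathbf q^{(j+1)}=(1-\eta_j\Lambda_j)\mathbf q^{(j)}-\eta_j\Big(\delta_i\mathbf e_0+\frac\sigma2\varsigma_j\mathbf e_{J_j}\Big).$$
Here $\mathbf e_l$ are the coordinate vectors, $\Lambda\le\Lambda_j\le L$, and $\Lambda_j=\Lambda$ at closed calls.

Let $s<t$ be two iterations of the round at which the agent's calls are open. Put
$$P_j=\prod_{l=j}^{t-1}(1-\eta_l\Lambda_l),\qquad\alpha_j=\eta_jP_{j+1}.$$
Then $P_t=1$, $P_{j+1}-P_j=\Lambda_j\alpha_j$, and
$$\mathbf q^{(t)}=P_s\mathbf q^{(s)}-\sum_{j=s}^{t-1}\alpha_j\Big(\delta_i\mathbf e_0+\frac\sigma2\varsigma_j\mathbf e_{J_j}\Big). \tag{11}$$
The coordinates $J_s,\dots,J_{t-1}$ of $\mathbf q^{(s)}$ vanish, so $\|\alpha\|\le2\ell/\sigma$. In particular, $|\sum_j\alpha_j|\le2\ell\sqrt{H_r}/\sigma$. Coordinate $0$ gives $\frac\zeta2|\sum_j\alpha_j|\le\ell(1+|P_s|)$. Together these bounds yield
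$$\Big|\sum_j\alpha_j\Big|\le\frac{2\ell(1+|P_s|)}{\zeta_r}. \tag{12}$$

We claim that no factor $1-\eta_j\Lambda_j$ with $s\le j<t$ is negative. It suffices to prove this when $s$ and $t$ are consecutive open calls. Suppose $j$ is the first index with a negative factor. The earlier factors lie in $[0,1]$, so
$$|P_s|\le|P_j|\le\Lambda_j|\alpha_j|\le\frac{2L\ell}\sigma\le\frac18 .$$
All calls strictly between $s$ and $t$ are closed. Telescoping and (12) therefore give
$$1=P_s+\Lambda\sum_{l=s}^{t-1}\alpha_l+(\Lambda_s-\Lambda)\alpha_s\le\frac18+\frac{4L\ell}{\zeta_r}+\frac18\le\frac12 .$$
This contradiction proves the claim.

Now let $s$ and $t$ be the first and last open calls. All factors lie in $[0,1]$, so $\alpha_j\ge0$, and (12) gives $\sum_j\alpha_j\le4\ell/\zeta_r$. Hence $P_j\ge1-L\sum_l\alpha_l\ge3/4$ for every $j$. We conclude that $\sum_{j=s}^{t-1}\eta_j\le\frac43\sum_j\alpha_j\le6\ell/\zeta_r$. ∎

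**Proof of Lemma 3.** All calls below belong to $[s,t)$, and all rounds meet this interval. For agent $i$ in round $r$, let $M_{ir}$ be the largest $|\omega_v|$, and let $\bar\pi_{ir}$ be the value of $\pi_v$ at the agent's last call. Put $h=\sum_rh_r$ and $M=\sum_{i,r}M_{ir}$. Since $h_r\ge1$, we have $M\le\sqrt{nh}\,\|\omega\|$.

Say that a call is *long* if $\eta_v\lambda>1$. A long call satisfies $|(1-\eta_v\lambda)\pi_v|\le\lambda|\omega_v|$. Within a round, $\pi_{(i,j-1)}=(1-\eta_{i,j}\lambda)\pi_{(i,j)}$. Backward induction gives, for every call $v$ of agent $i$ in round $r$,
$$|\pi_v|\le\max\{|\bar\pi_{ir}|,\lambda M_{ir}\}. \tag{13}$$

We next show that
$$\sum_i|\bar\pi_{ir}|\le\Gamma(1+\lambda M). \tag{14}$$
Expand $\bar\pi_{ir}$ as a sum over paths through the later steps and communication matrices. Classify the paths by their first long call.

- The paths with no long call add up to a transfer coefficient of the system in Definition 1. The moduli of these coefficients sum over $i$ to at most $\Gamma$.
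- The paths whose first long call is $v$ add up to $(1-\eta_v\lambda)\pi_v$ times the transfer coefficient of that system to the query of $v$. Their moduli sum over $i$ to at most $\Gamma\lambda|\omega_v|$.

A path stays with one model during a round. So a call $v$ in the second case must be the first long call of its agent in its round. At most one call per agent and round contributes, which proves (14).

Let $A_r$ be the part of $A$ from round $r$, and let $\omega_{[r]}$ be the vector of weights from that round. If $h_r=H_r$, the Cauchy–Schwarz inequality gives $A_r\le\sqrt{nh_r}\,\|\omega_{[r]}\|$.

Otherwise, (3) gives $\Gamma\ell/\zeta_r\le C_1uh_r$. Bound the weight of each agent's last open call by $M_{ir}$. For the other open calls, use Lemma 2, (13) and (14). This yields
$$A_r\le\sum_iM_{ir}+\frac{6\ell}{\zeta_r}\,\Gamma(1+2\lambda M)\le\sqrt{nh_r}\,\|\omega_{[r]}\|+6C_1uh_r(1+2\lambda M).$$
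Summing over all rounds gives
$$A\le\sqrt{nh}\,\|\omega\|+6C_1uh\big(1+2\lambda\sqrt{nh}\,\|\omega\|\big).$$

Put $X=\lambda uh$. By (8), $\sqrt{nh}\,\|\omega\|\le C_2\sqrt X\,A$ and $uh\le C_2XA$. Dividing by $A>0$, we obtain
$$1\le C_2\sqrt X+6C_1C_2X+12C_1C_2X^{3/2}.$$
Hence $X\ge c_2$ for a constant $c_2>0$ that depends only on $C_1$ and $C_2$. ∎

**Proof of Lemma 4.** *Part 1.* Each summand in $Q$, and in the sum defining $\hat\varphi$, is bounded and has bounded first and second derivatives. Each coordinate occurs in at most two summands. Both sums therefore have partial derivatives and Hessian norms bounded independently of $N$.

Because $Q\ge0$, smoothness gives $\|\nabla Q\|^2\le CQ$. Because $S$ is constant for large arguments, $S(Q)$ then has bounded value, gradient and Hessian. The same holds for $\chi(\mathbf q)S(Q)$. Together with $|\hat\varphi|\le CN$, this proves part 1.

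*Part 2.* Put $\vartheta=\chi(\mathbf q)S'(Q)\in[0,1]$. Differentiation gives
$$-\nabla_{\mathbf z}\hat\varphi=\sum_j\Big(\nabla\big[\psi(2y_j)\Phi(y_{j-1})\big]+\big[\psi(y_j)+\vartheta(1-\psi(y_j))\big]\nabla p_j+(1-\vartheta)\,p_j\nabla\psi(y_j)\Big). \tag{15}$$
Near a point of $\mathcal X_j$, the functions $\psi(y_l)$ and $\psi(2y_l)$ vanish for $l\ge j$, and $p_l$ vanishes for $l>j$. At such a point, the partial derivatives in $z_l$ and $y_l$ are zero for $l>j$, and
$$-\partial_{z_j}\hat\varphi=\vartheta\,\partial_{z_j}p_j,\qquad-\partial_{y_j}\hat\varphi=\vartheta\,\psi(y_{j-1})\,\psi(z_j)\,\Phi'(0).$$
Both vanish if $\|\mathbf q\|\ge1$, and the second also vanishes if $z_j\le1$.

*Part 3.* Suppose $\|\nabla\hat f(\mathbf x)\|\le1/2$. The vector $\nabla_{\mathbf q}\hat f$ is $\mathbf q$ times a number that is at least $1$. So $\|\mathbf q\|\le1/2$ and $\chi(\mathbf q)=1$.

Every term of (15) has nonnegative entries, and each coordinate of $\mathbf z$ is within $1/2$ of the corresponding entry of (15). Every coordinate is therefore at least $-1/2$. Since $\Phi'\ge3$ on $[-1,2]$, we get the following rule: *if a coordinate has value $x$ and its entry in (15) is at least $\Phi'(x)$, then $x>2$.*

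By the first term of (15) and this rule, $y_j\ge1$ implies $y_{j-1}\ge2$. Let $j_0\ge0$ be the largest index with $y_{j_0}\ge1$. The summands of $Q$ with $j<j_0$ vanish because $\psi(y_j)=1$. Those with $j>j_0+1$ vanish because $\psi(y_{j-1})=0$. Hence $Q\le2\bar p$ and $\vartheta=1$.

The coefficient of each $\nabla p_j$ in (15) is now $1$. By the rule, $y_{j-1}\ge2$ implies first $z_j>2$ and then $y_j>2$. Starting from $y_0=2$, we conclude that $y_N>2$, which proves part 3. ∎
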